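\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Alg}{\textbf{Alg}}

\title{Sequential Batch Learning in Linear Contextual Bandits:\\
The Minimax Regret of Each Context Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
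We study finite-action linear contextual bandits in which contexts are drawn i.i.d.\ from a distribution $D$ and rewards are revealed only at the ends of a limited number of batches. Tight regret bounds are known for special families, such as well-conditioned Gaussian contexts, and for the worst possible $D$. We determine the minimax regret of each $D$ separately.

Up to logarithmic factors and an additive constant, the fully online minimax regret equals the value of a one-shot Gaussian design problem. This holds in every dimension and at every horizon when the number of actions is bounded. It holds for any number of actions once the horizon passes an explicit threshold. A single polynomial-time algorithm attains this regret with $O(\log\log T)$ batches, and pays an additional $\tilde O(\sqrt T)$ if it knows nothing about $D$. With $M$ batches, the regret is bounded by a weighted geometric mean of the one-batch and fully online regrets, with the optimal weight $1/(2^M-1)$ on the former. We also show that with many actions and a short horizon, this last law must lose a power of the number of actions.
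\end{abstract}

\tableofcontents

\section{Introduction}

A clinic that personalizes treatments, or a retailer that personalizes offers, has to learn from the same people it serves. Linear contextual bandits are the basic model of this task. In many applications the outcomes come back in a few waves, such as the phases of a trial, and the decision rule can use them only after each wave. Han et al.~\cite{han} formalized this as sequential batch learning and showed that its cost depends on how contexts arise. Over $T$ rounds, adversarial contexts call for polynomially many batches, while $O(\log\log T)$ batches suffice for well-conditioned Gaussian contexts.

A decision maker, however, faces one particular population, which is usually neither Gaussian nor worst-case. Some features are rare, some differences between treatments are small, and some poor treatments are very informative. The best achievable regret can then be smaller than the familiar $\sqrt{dT}$ by a polynomial factor, where $d$ is the dimension. Matching $\sqrt{dT}$ with few batches does not show that batching is harmless for such a population, because a fully online learner might do far better.

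We therefore ask two questions. What is the minimax regret under a given context distribution? How many batches are needed to attain it?

\subsection{Related Prior Work}

With $K$ actions, the fully online worst-case regret is $\tilde\Theta(\sqrt{dT})$, where logarithms of $K$ are hidden \cite{auer,chu,li}. The optimal dependence on the number of batches was found for multi-armed bandits in \cite{perchet,gao} and for Gaussian contexts in \cite{han}. Ruan, Yang and Zhou~\cite{ruan} obtained regret $\tilde O(\sqrt{dT})$ with $O(\log\log T)$ batches under an arbitrary context distribution. Zhang, Ji and Zhou~\cite{zhang} determined the worst-case tradeoff for every number of batches. See \cite{hanna,yu} for later algorithms. In these works on general distributions, optimality is certified by one hard distribution.

A second line of work fixes both the distribution and the reward parameter and lets $T\to\infty$ \cite{endopt,hao,tirinzoni}. It identifies the coefficient of $\log T$ and shows that optimism can be far from optimal. These limits are not uniform in the parameter, so they do not give the minimax regret. Experimental design gives finite-time upper bounds that adapt to the geometry of the actions or contexts \cite{wagenmaker,zanette}.

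Finally, the decision-estimation coefficient bounds the minimax regret of general model classes from both sides \cite{dec,dec2,chen}. The two sides differ by a measure of estimation complexity, which here is polynomial in $d$. This is the main obstacle that contexts create. Each round has few actions, but there are exponentially many policies, and a tight lower bound must confuse the learner about many contexts at once.

\subsection{Our Contributions and Related Work}

First, we define a quantity $\G(D)$ by a static design problem. We prove that every algorithm has worst-case regret $\tilde\Omega(\G(D))$, even if it knows $D$ and sees each reward at once. The only assumption on $D$ is that contexts are bounded.

Second, we give a polynomial-time algorithm with $O(\log\log T)$ batches and regret $\tilde O(\chi\cdot(\G(D)+\sqrt T))$ for all $D$ simultaneously. The factor $\chi$ is at most $\sqrt K$. It is also bounded by a constant, whatever $K$ is, once $T$ passes an explicit threshold. Access to unlabeled contexts replaces $\sqrt T$ by $1$. To our knowledge, such a characterization was not available before, even for two actions and no batch constraint.

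Third, we bound the cost of using any number $M$ of batches. Writing $\MR_M$ for the minimax regret under $D$ with $M$ batches, and $\MR_\infty$ for the fully online value, we show that
\[
\MR_M\le \tilde O(\chi)\cdot(\MR_\infty+1)^{1-\frac1{2^M-1}}\,\MR_1^{\frac1{2^M-1}}.
\]
Thus the doubly exponential law of \cite{han} holds for every context distribution, relative to its own online regret. The factor $\chi$ cannot be dropped from this inequality.

We build on several existing ideas. Isotropic Gaussian priors drive the stochastic lower bounds of \cite{han}. Gaussian widths appear as design objectives for regret in \cite{wagenmaker}. The duality between linear estimators and trace-constrained Gaussian priors comes from non-adaptive estimation \cite{juditsky,pathak}. Re-solving a program on the arrivals seen so far is a device of Kesselheim et al.~\cite{krtv}, and our comparison of true and estimated gaps is modeled on \cite{monster,falcon}. The main new step is Lemma~\ref{lem:key}, which lets us compare an arbitrary adaptive learner with a fixed design. It is close in spirit to the decision-tree inequality of \cite{osss} and to the convex influences of \cite{convexinf}, although it uses neither result.

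\section{Problem Formulation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|y\|_C=\sqrt{y^\top Cy}$. The semidefinite order is $\preceq$. The relation $f\lesssim g$ means that $f\le cg$ for a universal constant $c$. Throughout, $K,T\ge2$ and
\[
L=\log(edKT).
\]
The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $L$.

\subsection{Decision Procedure and Reward Structures}

A context is a list $X=(x_1,\dots,x_K)$ of vectors in the unit ball of $\R^d$. The contexts $X_1,\dots,X_T$ are i.i.d.\ with law $D$. The vectors within one context may depend on each other arbitrarily. In round $t$ the learner sees $X_t$, picks an action $a_t$, and earns
\[
r_t=x_{t,a_t}^\top\theta^\star+\xi_t,\qquad \|\theta^\star\|\le1.
\]
The noises are i.i.d.\ $\N(0,1)$ and independent of the contexts. The regret bound for our algorithm also holds for independent $1$-sub-Gaussian noises.

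\subsection{Sequential Batch Learning}

We use the protocol of \cite{han}. An algorithm with $M$ batches fixes a grid $0=t_0<t_1<\dots<t_M=T$. In a round $t\in(t_{m-1},t_m]$ it may use $X_1,\dots,X_t$, its own randomness, and the rewards of rounds up to $t_{m-1}$. Taking $M=T$ gives the fully online problem.

\subsection{Performance Metric: Regret}

Let $V(X;\theta)=\max_ax_a^\top\theta$, and let $\Delta_\theta(X,a)=V(X;\theta)-x_a^\top\theta$ be the gap of action $a$. The \emph{greedy} action for $\theta$ is the first action with zero gap. Dropping the argument $X$ from a function means averaging it over $D$. For instance, $V(\theta)=\E V(X;\theta)$.

\begin{definition}
The regret of an algorithm is $R_T(\Alg,\theta^\star)=\sum_{t\le T}\Delta_{\theta^\star}(X_t,a_t)$. The minimax regret under $D$ is
\[
\MR_M=\inf_{\Alg}\ \sup_{\|\theta^\star\|\le1}\E R_T(\Alg,\theta^\star),
\]
where $\Alg$ uses at most $M$ batches and may depend on $D$. We write $\MR_\infty$ for the fully online value.
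\end{definition}

Put $\rho=\max_{\|\theta\|\le1}\{V(\theta)+V(-\theta)\}\le2$. Every action satisfies
$\Delta_\theta(X,a)+\Delta_{-\theta}(X,a)=V(X;\theta)+V(X;-\theta)$. Hence the expected regret of any round is at most $\rho\|\theta\|$ under parameter $\theta$. An action taken before any reward is seen has the same law under $\theta$ and $-\theta$, so
\begin{equation}\label{eq:trivial}
\rho T/2\le\MR_1\le\rho T,\qquad \MR_\infty\ge\rho/2.
\end{equation}

\subsection{The Complexity of a Context Distribution}

A \emph{design} $\pi$ assigns to each context a distribution $\pi(\cdot\mid X)$ over actions. Its information matrix and its cost at a parameter $v$ are
\[
\Sigma_\pi=\E\sum_a\pi(a\mid X)\,x_ax_a^\top,\qquad
\Delta_v(\pi)=\E\sum_a\pi(a\mid X)\,\Delta_v(X,a).
\]
The set of designs is convex and weak-$*$ compact, so the pairs $(\Sigma_\pi,\Delta_v(\pi))$ form a compact convex set. Let $\lambda=\max_\pi\lambda_{\min}(\Sigma_\pi)$, which is positive when the contexts span $\R^d$. If $\lambda=0$, terms divided by $\lambda$ are read as $+\infty$.

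For a covariance matrix $C$, define
\[
\Psi_v(X;C)=\E_{h\sim\N(0,C)}V(X;v+h)-V(X;v).
\]
This is the regret of the best decision under the belief $\N(v,C)$. By Jensen's inequality it is nonnegative and nondecreasing in $C$.

\begin{definition}
For real $n>0$, $v\in\R^d$ and $\Gamma\succ0$, let
\[
J_n(v,\Gamma)=\min_\pi\Big\{\Delta_v(\pi)+\Psi_v\big((\Gamma^{-1}+n\Sigma_\pi)^{-1}\big)\Big\}.
\]
The \emph{Gaussian design value} of $D$ at horizon $T$ is
\[
\G=\G(D)=T\cdot\sup\big\{J_T(v,\Gamma):\ \|v\|\le1,\ \Tr\,\Gamma\le1\big\}.
\]
\end{definition}

The first term in $J_n$ prices exploration, and the second prices the uncertainty that remains. The function $J_n(v,\Gamma)$ is nonincreasing in $n$ and nondecreasing in $\Gamma$. Since $V$ is positively homogeneous,
\begin{equation}\label{eq:scale}
J_{n/c^2}(cv,c^2\Gamma)=c\,J_n(v,\Gamma)\qquad(c>0).
\end{equation}
If $\Tr\,\Gamma\le1$, then $(\Gamma^{-1}+T\Sigma_\pi)^{-1}\succeq\Gamma/(1+T)$. Taking $v=0$ and letting $\Gamma$ tend to a rank-one matrix gives
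\begin{equation}\label{eq:Glow}
\G\gtrsim\rho\sqrt T.
\end{equation}

\begin{example}
Let $X=(x,-x)$ and $\Sigma=\E xx^\top\succ0$. All designs have the same information matrix, and $v=0$ is the worst case. Therefore
\[
\G=T\sqrt{2/\pi}\,\sup_{\Tr\,\Gamma\le1}\E\|x\|_{(\Gamma^{-1}+T\Sigma)^{-1}}.
\]
As $T\to\infty$ this is of order $\sqrt T\,\E\|x\|_{\Sigma^{-1}}$. Since $\E\|x\|^2_{\Sigma^{-1}}=d$, the rate $\sqrt{dT}$ corresponds to near-equality in Jensen's inequality.
\end{example}

\subsection{Intuition of Technical Results}

This subsection is informal, and no proof relies on it.

To see why designs matter, take two actions, one of which is always $0$. The other is usually $(d/\sqrt T)e_i$ for a random $i<d$. In about $dT^{1/3}$ rounds it is instead $(\pm e_i-e_d)/\sqrt2$. When $\theta^\star_d=1/2$, the rare action is plainly bad, so optimistic and elimination rules soon abandon it. They then learn from the faint common action and pay about $\sqrt{dT}$. Always playing the rare action costs only $dT^{1/3}$. It estimates each coordinate to accuracy $T^{-1/6}$, which leaves a further regret of $dT^{1/3}$. For $T\gg d^3$ this is much better.

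For the lower bound, we take the optimal design in $J_n$ for a slightly longer horizon and use its residual covariance as a prior. A learner with small regret under this prior must reduce the variance that matters for decisions, and must do so cheaply. Its average behavior would then improve the optimal design, which is impossible.

For the upper bound, each batch solves a design problem around the current estimate. That estimate is much less accurate than the one the batch must produce, so we first shrink it towards zero. This shrinks the estimated gaps and their errors together. The price is more exploration, and \eqref{eq:scale} shows that the price has the same form for every $D$.

\section{Learning with a General Context Distribution}

\subsection{Main Results}

Set $\omega=\sqrt T$ if the learner knows nothing about $D$, and $\omega=1$ if it can draw unlabeled contexts from $D$. Define
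\[
Q=\min\Big\{\sqrt K\,(\G+\omega),\ \ \G+\omega+\frac{d\rho}{\lambda},\ \ \sqrt{dT\log K}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,c'>0$ such that the following hold for every $d,K,T$ and every context distribution $D$.
\begin{enumerate}
\item On any grid with $t_1\ge3$ and $t_m\ge2t_{m-1}$ for $m<M$, Algorithm~\ref{alg} satisfies
\[
\sup_{\|\theta^\star\|\le1}\E R_T(\Alg,\theta^\star)\le\rho\,t_1+cL^{9/2}\frac{Q}{\sqrt T}\sum_{m=2}^M\frac{t_m}{\sqrt{t_{m-1}}}.
\]
\item Conversely, every algorithm, even a fully online one that knows $D$, satisfies
\[
\sup_{\|\theta^\star\|\le1}\E R_T(\Alg,\theta^\star)\ge c'L^{-3/2}\,\G.
\]
\end{enumerate}
\end{theorem}

To compare the two statements, note that $Q\le\chi\cdot(\G+\omega)$, where
\[
\chi=\min\Big\{\sqrt K,\ 1+\frac{d\rho}{\lambda(\G+1)}\Big\}.
\]
Thus $\chi\lesssim1$ when $K$ is bounded. By \eqref{eq:Glow}, $\chi\lesssim1$ also holds for every $K$ once $T\ge(d/\lambda)^2$. The following corollaries are proved in Appendix~\ref{app:cor}.

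\begin{corollary}\label{cor:char}
For every $D$ and every $M\ge1+\log_2\log_2T$,
\[
L^{-3/2}\,\G\ \lesssim\ \MR_\infty\ \le\ \MR_M\ \lesssim\ \chi L^5(\G+1).
\]
Moreover, on a grid that depends only on $T$ and has $O(\log\log T)$ batches, Algorithm~\ref{alg} with no knowledge of $D$ has regret $\lesssim\chi L^{13/2}(\MR_\infty+\sqrt T)$ for all $D$ simultaneously.
\end{corollary}

\begin{corollary}\label{cor:law}
For every $D$ and every $M\ge1$, with $\alpha=1/(2^M-1)$,
\[
\MR_M\ \lesssim\ L^5Q^{1-\alpha}\MR_1^\alpha\ \lesssim\ \chi L^{13/2}(\MR_\infty+1)^{1-\alpha}\,\MR_1^{\alpha},
\]
where $Q$ is taken with $\omega=1$.
\end{corollary}

The exponent $\alpha$ cannot be lowered, because two-armed bandits attain it \cite{perchet,gao}. At the scales studied in \cite{han}, namely $\rho\approx d^{-1/2}$ and $Q\approx\sqrt{dT}$, Corollary~\ref{cor:law} gives their rate $\sqrt{dT}\,(T/d^2)^{\alpha/2}$. The third entry of $Q$ shows that the algorithm also keeps the worst-case rate of \cite{ruan,zhang} for all $K$ and $T$.

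\subsection{A Sequential Batch Design Algorithm}

We measure an estimation error $h$ near a parameter $v$ by
\begin{equation}\label{eq:loss}
\begin{aligned}
\ell_v(X;h)&=V(X;v+h)+V(X;v-h)-2V(X;v)\\
&=\max_{a,b}\big\{(x_a-x_b)^\top h-\Delta_v(X,a)-\Delta_v(X,b)\big\}.
\end{aligned}
\end{equation}
This loss is even and convex in $h$, and $0\le\ell_v(X;h)\le2\|h\|$. Its mean under $h\sim\N(0,C)$ is $2\Psi_v(X;C)$.

Each batch uses a reference parameter $v$ and a \emph{pool} of contexts $\tilde X_1,\dots,\tilde X_p$, which stands in for future arrivals. We write $\tilde\E$ for the average over the pool. Let $y_{ia}$ be the vector of action $a$ in $\tilde X_i$ minus the vector of the greedy action for $v$. Let $\Delta_{ia}=\Delta_v(\tilde X_i,a)$ and $\mathcal Z=\{2^l/T:l=0,1,\dots\}$.

\begin{definition}
A \emph{certificate} for a matrix $W\succeq0$ consists of numbers $\zeta_i\ge0$ and matrices $S_i\succeq0$, for $i\le p$, such that
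\begin{equation}\label{eq:cert}
(1-\zeta_i/z)\,y_{ia}y_{ia}^\top\preceq(\Delta_{ia}+z)(zW+S_i)\qquad\text{for all }i,\ a\text{ and }z\in\mathcal Z.
\end{equation}
Its value is $\val(\zeta,S)=\tilde\E\zeta+\|\tilde\E S\|$.
\end{definition}

Here $\zeta_i$ is the error tolerated on context $i$, and $S_i$ specifies a ridge penalty tailored to that context. The constraints are linear in $(\zeta,S,W)$, and they remain valid when $W$ increases.

\begin{algorithm}[Sequential Batch Design]\label{alg}
Start with $\hat\theta_0=0$. For $m=1,\dots,M$, do the following.
\begin{enumerate}
\item Set $s_m=\frac14\sqrt{t_{m-1}/t_m}$, $v=v_m=s_m\hat\theta_{m-1}$ and $k=\lfloor(t_m-t_{m-1})/3\rfloor$. Play the greedy action for $v$ in every round of the batch not covered by Step 3. If $m=M$, skip Steps 2--4.
\item Take the first $k$ contexts of the batch as the pool. If $D$ can be sampled, use $T^2$ fresh samples instead. Call the next $2k$ contexts of the batch $X^1,\dots,X^{2k}$.
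\item When $X^j$ arrives, for $k<j\le2k$, let $\Delta^j_v(\pi)$ and $\Sigma^j_\pi$ be the cost and information matrix under the empirical distribution of $X^1,\dots,X^j$. Solve
\begin{equation}\label{eq:sdp}
\opt_j=\min\big\{\Delta_v^j(\pi)+\val(\zeta,S):\ (\zeta,S)\text{ is a certificate for }I+k\Sigma_\pi^j\big\}
\end{equation}
over $(\pi,\zeta,S)$, by a rule that ignores the order of $X^1,\dots,X^j$. With $\pi^j$ the optimal design, play an action drawn from $\pi^j(\cdot\mid X^j)$. Call its vector $x^j$ and its reward $r^j$.
\item At the end of the batch, let $(\bar\zeta,\bar S)$ be the average of the $k$ certificates. Let $z_i$ be the least element of $\mathcal Z$ that is at least $2\bar\zeta_i$. Compute
\[
A=\sum_jx^j(x^j)^\top,\qquad\Lambda_i=I+A+\bar S_i/z_i,\qquad\vartheta_i=\Lambda_i^{-1}\sum_jr^jx^j,
\]
\[
\hat\theta_m\in\arg\min_{\|\theta\|\le1}\ \frac1p\sum_{i=1}^p\ell_v\big(\tilde X_i;2(\theta-\vartheta_i)\big).
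\]
\end{enumerate}
\end{algorithm}

In \eqref{eq:sdp} the constraints with $z\ge2$ hold automatically, since $\|y_{ia}\|\le2$. So \eqref{eq:sdp} is a semidefinite program of polynomial size. The greedy design with $\zeta_i=2$ and $S_i=0$ is feasible, so $\opt_j\le2$. The program in Step 4 is convex as well. Solving both to additive accuracy $1/T$ changes only the constants below, and takes time polynomial in $d,K,T$.

\subsection{Regret Analysis for the Upper Bound}

The analysis rests on three lemmas, proved in Appendix~\ref{app:lemmas}. Define
\[
\G_I=T\sup_{\|v\|\le1}J_T(v,I),\qquad
\delta=\sup_{\|h\|\le1}\big|\tilde\E V(\tilde X;h)-V(h)\big|.
\]
The design that attains $J_n(v,\Gamma)$ depends on $\Gamma$. The first lemma produces one design that serves the whole unit ball.

\begin{lemma}\label{lem:cert}
Fix $\|v\|\le1$ and $0<n\le T$, and draw the pool i.i.d.\ from $D$. Let $\opt$ be the infimum of $\Delta_v(\pi)+\val(\zeta,S)$ over designs $\pi$ and certificates for $n\Sigma_\pi$. Then
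\[
\E\,\opt\lesssim\frac1T+L\min\Big\{\sqrt K\Big(\frac{\G}{\sqrt{nT}}+\E\delta\Big),\ \frac{\G_I}{\sqrt{nT}}\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:batch}
There is a number $\beta\lesssim L^{9/2}\min\{\sqrt K(\G+\omega),\ \G_I+\omega\}/\sqrt T$ with the following property. For each $m<M$ and each round $t$ of batch $m$, conditionally on the earlier batches,
\[
\E\Delta_{v_m}(X_t,a_t)\le\frac\beta{\sqrt{t_m}},\qquad
\E\,\ell_{v_m}(\hat\theta_m-\theta^\star)\le\frac\beta{\sqrt{t_m}}.
\]
\end{lemma}

\begin{lemma}\label{lem:GI}
We have $\G_I\le\sqrt{2dT\log K}$. If $T\ge2d/\lambda$, then also $\G_I\le\sqrt2\,\G+d\rho/\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 1]
Fix a context $X$. Write $\Delta(a)=\Delta_{\theta^\star}(X,a)$ and $\hat\Delta_m(a)=\Delta_{\hat\theta_m}(X,a)$. Define $e_0=0$ and
\[
e_m(X)=\ell_{v_m}(X;\hat\theta_m-\theta^\star)+2s_me_{m-1}(X).
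\]
We claim that for $1\le m<M$ and all $a$,
\begin{equation}\label{eq:gaps}
\tfrac12\Delta(a)-e_m\le\hat\Delta_m(a)\le\tfrac32\Delta(a)+e_m.
\end{equation}
The right inequality holds for $m=0$. Assume it for $m-1$, and put $h=\hat\theta_m-\theta^\star$. By \eqref{eq:loss} and $s_m\le1/4$,
\[
|(x_a-x_b)^\top h|\le\ell_{v_m}(X;h)+s_m\big(\hat\Delta_{m-1}(a)+\hat\Delta_{m-1}(b)\big)
\le e_m+\tfrac12\big(\Delta(a)+\Delta(b)\big).
\]
Insert this in $\hat\Delta_m(a)=\max_b\{\Delta(a)-\Delta(b)+(x_b-x_a)^\top h\}$. Bounding every term gives the right inequality of \eqref{eq:gaps}. Choosing $b$ with $\Delta(b)=0$ gives the left one.

Now let $X\sim D$ be independent of the first $m$ batches. Lemma~\ref{lem:batch} gives
$\sqrt{t_m}\,\E e_m\le\beta+\frac12\sqrt{t_{m-1}}\,\E e_{m-1}$, and hence $\E e_m\le2\beta/\sqrt{t_m}$. For a round $t$ in a batch $m\ge2$, \eqref{eq:gaps} yields
\[
\E\Delta_{\theta^\star}(X_t,a_t)\le\frac2{s_m}\E\Delta_{v_m}(X_t,a_t)+2\E e_{m-1}\le\frac{12\beta}{\sqrt{t_{m-1}}}.
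\]
This includes $m=M$, where $\Delta_{v_m}(X_t,a_t)=0$. The first batch costs at most $\rho t_1$.

Summing over rounds and applying Lemma~\ref{lem:GI} proves the statement, unless $T<2d/\lambda$ and $Q$ equals its second entry. In that case $Q\ge\rho T/2$, and the statement follows from the trivial bound $\rho T$.
\end{proof}

\subsection{Regret Analysis for the Lower Bound}

Fix any algorithm, and let $T\eta$ be its worst-case regret. By \eqref{eq:trivial}, $\eta\ge\rho/(2T)$.

For given $v$ and $C\succ0$, let $H\succeq0$ be the Hessian at $u=0$ of the smooth convex function $u\mapsto\E_{h\sim\N(0,C)}\ell_v(u+h)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:H}
H=C^{-1}\E\big[h\,\nabla_h\ell_v(X;h)^\top\big],\qquad\nabla_C\Psi_v(C)=H/4.
\end{equation}
Thus $H$ records which reductions of variance improve decisions. Convexity gives $\ell_v(X;h)\le h^\top\nabla_h\ell_v(X;h)$, so
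\begin{equation}\label{eq:PsiH}
\Psi_v(C)\le\tfrac12\Tr(HC).
\end{equation}
The next lemma, proved in Appendix~\ref{app:key}, extracts a useful design from the algorithm.

\begin{lemma}\label{lem:key}
Let $\|v\|\le1/2$, and let $C\succ0$ satisfy $\Tr\,C\le1/(32L)$. There is a design $\pi_1$ such that
\[
\Delta_v(\pi_1)+\tfrac14\Tr(HC)\le300L\,(\eta+\gamma),\qquad\text{where }\gamma=T\,\Tr(HC\Sigma_{\pi_1}C).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 2]
Fix $\|v_0\|\le1$ and $\Gamma_0\succ0$ with $\Tr\,\Gamma_0\le1$. Put
\[
\kappa=2400L,\qquad v=v_0/\sqrt\kappa,\qquad\Gamma=\Gamma_0/\kappa,\qquad n=\kappa T.
\]
Let $\pi$ attain $J_n(v,\Gamma)$, and let $C=(\Gamma^{-1}+n\Sigma_\pi)^{-1}\preceq\Gamma$. Lemma~\ref{lem:key} applies to $(v,C)$ and gives a design $\pi_1$.

Moving from $\pi$ towards $\pi_1$ cannot decrease the objective. By \eqref{eq:H}, this means
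\[
\Delta_v(\pi_1)-\Delta_v(\pi)-\tfrac n4\Tr\big(HC(\Sigma_{\pi_1}-\Sigma_\pi)C\big)\ge0.
\]
Since $nC\Sigma_\pi C\preceq C$, we obtain
\[
\Delta_v(\pi)+600L\gamma\le\Delta_v(\pi_1)+\tfrac14\Tr(HC)\le300L(\eta+\gamma).
\]
Hence $\gamma\le\eta$. It follows that $\Delta_v(\pi)\lesssim L\eta$ and $\Tr(HC)\lesssim L\eta$. By \eqref{eq:scale} and \eqref{eq:PsiH},
\[
J_T(v_0,\Gamma_0)=\sqrt\kappa\,J_n(v,\Gamma)\lesssim L^{3/2}\eta.
\]
Taking the supremum over $(v_0,\Gamma_0)$ gives $\G\lesssim L^{3/2}T\eta$.
\end{proof}

\section{Many Actions and Short Horizons}

The factor $\chi$ is large only when there are many actions and the horizon is short. In that regime the constraint $\|\theta^\star\|\le1$ can force most actions to be irrelevant. A learner may then find the relevant ones with far fewer samples than it needs to estimate them, and one extra batch brings a polynomial gain. The next result, proved in Appendix~\ref{app:prop}, shows that Corollary~\ref{cor:law} is false without $\chi$.

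\begin{proposition}\label{prop}
For every sufficiently large $K$, there are $d,T\le\mathsf{poly}(K)$ and a context distribution for which
\[
\MR_2\gtrsim\frac{K^{1/12}}{\sqrt{\log K}}\,(\MR_\infty+1)^{2/3}\,\MR_1^{1/3}.
\]
\end{proposition}

\section{Conclusion}

With few actions or a long enough horizon, the minimax regret under a context distribution is given by a static Gaussian design problem, and $O(\log\log T)$ batches attain it. Three questions remain open. With many actions and a short horizon, our bounds on $\MR_\infty$ can differ by $\sqrt K$. For a fixed small $M$, Corollary~\ref{cor:law} has the best general exponent, but it does not determine $\MR_M$ for each $D$. Finally, we do not know whether the additive $\sqrt T$ is necessary when $D$ is unknown.

\appendix

\section{Definitions and Auxiliary Results}

\begin{lemma}[Anderson \cite{anderson}]\label{lem:anderson}
Let $f$ be even and convex, and let $C'\preceq C$. Then $f(w)$ with $w\sim\N(0,C')$ is stochastically dominated by $f(h)$ with $h\sim\N(0,C)$.
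\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $Y_1,\dots,Y_n$ be an adapted sequence of $d\times d$ matrices with $0\preceq Y_l\preceq I$. Let $\bar Y_l$ be the conditional mean of $Y_l$ given the past. With probability at least $1-1/T$,
\[
\tfrac12\sum_l\bar Y_l\preceq\sum_lY_l+LI.
\]
\end{lemma}

\begin{proof}
We follow Tropp~\cite{tropp}. Since $e^{-Y_l}\preceq I-Y_l/2$, the logarithm of the conditional mean of $e^{-Y_l}$ is at most $-\bar Y_l/2$. Lieb's concavity theorem gives $\E\,\Tr\,e^{B+Z}\le\Tr\,e^{B+\log\E e^Z}$ for symmetric $B$ and random symmetric $Z$. Therefore $\Tr\exp(\sum_{l\le j}(\bar Y_l/2-Y_l))$ is a supermartingale that starts at $d$. By Markov's inequality, the claim fails with probability at most $de^{-L}\le1/T$.
\end{proof}

\begin{lemma}\label{lem:uniform}
For an i.i.d.\ pool of size $p\le T^2$, we have $\E\delta\lesssim L^{3/2}/\sqrt p$.
\end{lemma}

\begin{proof}
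The dual Sudakov inequality \cite{pajor} states that, for any seminorm $|\cdot|$, the Euclidean unit ball has an $\epsilon$-cover of log-cardinality $\lesssim(\E|g|/\epsilon)^2$, where $g\sim\N(0,I)$. Take $|h|=\max_{i,a}|\tilde x_{i,a}^\top h|$, for which $\E|g|\lesssim\sqrt L$. Each $V(\tilde X_i;\cdot)$ is $1$-Lipschitz in this seminorm. Symmetrization and Dudley's truncated entropy integral \cite[Chapters 4 and 5]{wainwright} give
\[
\E\delta\lesssim\frac1{\sqrt p}+\frac1{\sqrt p}\int_{1/\sqrt p}^2\frac{\sqrt L}{\epsilon}\,d\epsilon\lesssim\frac{L^{3/2}}{\sqrt p}.\qedhere
\]
\end{proof}

\section{Proof of Main Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:cert}}

\paragraph{Step 1: a design for a given $\Gamma\succ0$.}
For $j=1,\dots,\lceil\log_2T\rceil$, let $\pi_j$ attain $J_n(4^{-j}v,4^{-j}\Gamma)$, and let $C_j=(4^j\Gamma^{-1}+n\Sigma_{\pi_j})^{-1}$. Let $\pi$ follow $\pi_j$ with probability $4^{-j}$, and play greedily for $v$ otherwise. With $W=n\Sigma_\pi$ and $C=(\Gamma^{-1}+W)^{-1}$, we have
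\begin{equation}\label{eq:mix}
\Delta_v(\pi)=\sum_j\Delta_{4^{-j}v}(\pi_j),\qquad C\preceq4^jC_j.
\end{equation}

Fix a context $\tilde X$ in the pool and drop its index. Put
\[
\sigma_a=\|y_a\|_C,\qquad\psi=\frac1T+\sum_j\Psi_{4^{-j}v}(\tilde X;C_j).
\]
For $h\sim\N(0,C_j)$, the $j$-th summand equals $\E\max_a(y_a^\top h-4^{-j}\Delta_a)$. Choose action $a$ when $y_a^\top h>0$ and the greedy action otherwise. This shows that the summand is at least $2^{-j}\sigma_a/\sqrt{2\pi}-4^{-j}\Delta_a/2$. Hence, for every $j$,
\[
\sigma_a\le\sqrt{2\pi}\,\big(2^j\psi+2^{-j-1}\Delta_a\big).
\]
If $\Delta_a\le4\psi$, take $j=1$. Otherwise take $j$ with $2^j\le\sqrt{\Delta_a/\psi}<2^{j+1}$, which is in range because $\Delta_a/\psi\le2T$. In both cases $\sigma_a^2\le64\psi(\Delta_a+\psi)$. So $\zeta=128\psi$ satisfies
\begin{equation}\label{eq:huber}
2\sigma_a^2\le\zeta(\Delta_a+\zeta)\qquad\text{for all }a.
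\end{equation}

To obtain a certificate, it is enough to find $S\succeq0$ with
\begin{equation}\label{eq:point}
y_ay_a^\top\preceq(\Delta_a+\zeta)(\zeta W+S)\qquad\text{for all }a.
\end{equation}
Indeed, \eqref{eq:cert} is trivial for $z\le\zeta$, and it follows from \eqref{eq:point} for $z\ge\zeta$.

\paragraph{Step 2: the bound with $\G_I$.}
Take $\Gamma=I$. By Cauchy--Schwarz, $y_ay_a^\top\preceq\sigma_a^2(I+W)$, so \eqref{eq:point} holds with $S=\zeta I$. This certificate has value $2\tilde\E\zeta$. The designs $\pi_j$ do not depend on the pool, so \eqref{eq:mix} gives
\[
\E\,\opt\lesssim\frac1T+\sum_jJ_n(4^{-j}v,4^{-j}I).
\]
By monotonicity and \eqref{eq:scale} with $c=\sqrt{T/n}$, each summand is at most $\G_I/\sqrt{nT}$.

\paragraph{Step 3: the bound with $\G$.}
Fix the pool. The feasible tuples $(\Delta_v(\pi),\Sigma_\pi,\zeta,S)$ form a convex set. Also, $\|\tilde\E S\|$ is the maximum of $\Tr(\Gamma_0\tilde\E S)$ over the compact convex set $\{\Gamma_0\succeq0:\Tr\,\Gamma_0=1\}$. The objective is affine in each argument, so the minimax theorem \cite{sion} gives
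\[
\opt=\sup_{\Gamma_0}\ \inf_{\pi,\zeta,S}\big\{\Delta_v(\pi)+\tilde\E\zeta+\tilde\E\,\Tr(\Gamma_0S)\big\}.
\]

Given $\Gamma_0$, apply Step 1 with $\Gamma=K(\Gamma_0+I/d)$. Write $y_a=u_a+b_a$, where $u_a=WCy_a$ and $b_a=\Gamma^{-1}Cy_a$. Since $CWC\preceq C$ and $C\Gamma^{-1}C\preceq C$, we have
\[
u_au_a^\top\preceq\sigma_a^2W,\qquad b_a^\top\Gamma b_a\le\sigma_a^2.
\]
Thus $y_ay_a^\top\preceq2\sigma_a^2W+2b_ab_a^\top$. By \eqref{eq:huber}, condition \eqref{eq:point} holds with
\[
S=\sum_a\frac{2b_ab_a^\top}{\Delta_a+\zeta},\qquad\text{and}\qquad
\Tr(\Gamma_0S)\le\frac1K\Tr(\Gamma S)\le\zeta.
\]

Next, $\Tr\,C_j\le\Tr(4^{-j}\Gamma)\le K$. By homogeneity of $V$, the pool average of $\Psi_{4^{-j}v}(\tilde X;C_j)$ therefore exceeds $\Psi_{4^{-j}v}(C_j)$ by at most $(2+\sqrt K)\delta$. By monotonicity and \eqref{eq:scale} with $c=\sqrt{KT/n}$, we have $J_n(4^{-j}v,4^{-j}\Gamma)\le\sqrt K\,\G/\sqrt{nT}$. Combining these facts with \eqref{eq:mix},
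\[
\opt\lesssim\frac1T+L\sqrt K\Big(\frac{\G}{\sqrt{nT}}+\delta\Big).
\]
Taking expectations completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:batch}}

Condition on the earlier batches, so that $v$ is fixed. Let $Q_0=\min\{\sqrt K(\G+\omega),\G_I+\omega\}$. The conditions on the grid give $k\ge t_m/12$. For both choices of pool, Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:small}
\E\delta+\frac1T\lesssim\frac{L^{3/2}\omega}{\sqrt{kT}}.
\end{equation}

\paragraph{Step 1: the programs have small value.}
Condition on the pool. Fix a design $\pi$ and a certificate for $n\Sigma_\pi$, where $n=k/(2L)$. The contexts $X^1,\dots,X^j$ are i.i.d.\ and independent of the pool. By Lemma~\ref{lem:chernoff} and $j\ge k$, with probability at least $1-1/T$,
\[
I+k\Sigma_\pi^j\succeq\frac{k}{jL}\big(LI+j\Sigma_\pi^j\big)\succeq n\Sigma_\pi.
\]
On this event the design and certificate are feasible in \eqref{eq:sdp}. Off it, $\opt_j\le2$. Since $\E\Delta_v^j(\pi)=\Delta_v(\pi)$, we get $\E\,\opt_j\le\E\,\opt+2/T$. Lemma~\ref{lem:cert} and \eqref{eq:small} then give
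\begin{equation}\label{eq:optj}
\E\,\opt_j\lesssim L^{5/2}Q_0/\sqrt{kT}.
\end{equation}

\paragraph{Step 2: the actions played realize the designs.}
Let $\mathcal F_j$ be generated by the pool, the unordered multiset $\{X^1,\dots,X^j\}$, and the contexts and actions with indices $j+1,\dots,2k$. These $\sigma$-fields grow as $j$ decreases, and $x^j$ is $\mathcal F_{j-1}$-measurable. Later actions depend on the first $j$ contexts only through their multiset. So, given $\mathcal F_j$, the design $\pi^j$ is fixed and $X^j$ is uniform on that multiset. Consequently,
\[
\E[x^j(x^j)^\top\mid\mathcal F_j]=\Sigma^j_{\pi^j},
\]
and the conditional mean of the gap at $v$ is $\Delta_v^j(\pi^j)\le\opt_j$. All other rounds have gap zero at $v$. With \eqref{eq:optj}, this proves the first claim.

Apply Lemma~\ref{lem:chernoff} in reverse time. On an event $\mathcal E$ of probability at least $1-1/T$,
\[
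\bar W:=I+\sum_j\Sigma^j_{\pi^j}\preceq3L(I+A).
\]
By linearity, $(\bar\zeta,\bar S)$ is a certificate for $\bar W$. Its value is at most $k^{-1}\sum_j\opt_j$. Taking $z=z_i$ in \eqref{eq:cert} shows that on $\mathcal E$,
\begin{equation}\label{eq:width}
\|y_{ia}\|^2_{\Lambda_i^{-1}}\le6Lz_i(\Delta_{ia}+z_i).
\end{equation}

\paragraph{Step 3: estimation.}
Condition on the pool and on all contexts and actions of the batch. They determine $\mathcal E$, and they are independent of the noises $\xi^j$ of the batch. With $P_i=I+\bar S_i/z_i$,
\[
\vartheta_i-\theta^\star=\Lambda_i^{-1}\sum_j\xi^jx^j-\Lambda_i^{-1}P_i\theta^\star.
\]
Since $A\preceq\Lambda_i$ and $P_i\preceq\Lambda_i$, there are $1$-sub-Gaussian variables $g_{ia}$ such that
\[
|y_{ia}^\top(\vartheta_i-\theta^\star)|\le\|y_{ia}\|_{\Lambda_i^{-1}}\big(|g_{ia}|+\|\theta^\star\|_{P_i}\big).
\]
Use $2|u|\le w+u^2/w$ with $w=\Delta_{ia}+z_i$, together with \eqref{eq:width}. On $\mathcal E$ we obtain
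\[
2|y_{ia}^\top(\vartheta_i-\theta^\star)|-\Delta_{ia}\le z_i+12L\big(z_i(1+g_{ia}^2)+\|\theta^\star\|^2_{\bar S_i}\big).
\]
By \eqref{eq:loss}, $\ell_v(\tilde X_i;h)\le2\max_a(|y_{ia}^\top h|-\Delta_{ia})$. Also, $\E\max_ag_{ia}^2\lesssim L$ and $z_i\le4\bar\zeta_i+1/T$. Let $F(\theta)$ be the objective in Step 4 of the algorithm. Averaging over the pool and the noise gives, on $\mathcal E$,
\[
\E F(\theta^\star)\lesssim L^2\big(\val(\bar\zeta,\bar S)+1/T\big).
\]

Since $\ell_v$ is even and convex,
\[
\tilde\E\,\ell_v(\tilde X;\hat\theta_m-\theta^\star)\le\tfrac12F(\hat\theta_m)+\tfrac12F(\theta^\star)\le F(\theta^\star).
\]
By the first line of \eqref{eq:loss}, replacing the pool by $D$ changes the left side by at most $8\delta$. Off $\mathcal E$, the loss is at most $4$. Hence \eqref{eq:small} and \eqref{eq:optj} give $\E\,\ell_v(\hat\theta_m-\theta^\star)\lesssim L^{9/2}Q_0/\sqrt{kT}$.\qed

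\subsection{Proof of Lemma~\ref{lem:GI}}

Fix $\|v\|\le1$ and $\epsilon>0$. Let $\pi$ maximize $\epsilon\log\det(I+T\Sigma_\pi)-\Delta_v(\pi)$, and let $C=(I+T\Sigma_\pi)^{-1}$. First-order optimality and $T\,\Tr(C\Sigma_\pi)\le d$ give
\[
\E\max_a\big\{\epsilon T\|x_a\|_C^2-\Delta_v(X,a)\big\}\le\epsilon d-\Delta_v(\pi).
\]
Bounding a maximum by a log-sum-exp with parameter $2\epsilon T$ gives
\[
\Psi_v(X;C)\le\max_a\big\{\epsilon T\|x_a\|_C^2-\Delta_v(X,a)\big\}+\frac{\log K}{2\epsilon T}.
\]
So $J_T(v,I)\le\epsilon d+\log K/(2\epsilon T)$. Optimizing $\epsilon$ proves the first bound.

For the second bound, let $\pi$ attain $J_T(v/\sqrt2,I/d)$. Mix it with a design attaining $\lambda$, giving the latter weight $d/(\lambda T)\le1/2$. The mixture $\pi'$ satisfies
\[
I+T\Sigma_{\pi'}\succeq\tfrac12(dI+T\Sigma_\pi),\qquad\Delta_v(\pi')\le\Delta_v(\pi)+\frac{d\rho}{\lambda T}.
\]
By homogeneity, $J_T(v,I)\le\sqrt2\,J_T(v/\sqrt2,I/d)+d\rho/(\lambda T)$.\qed

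\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\paragraph{Step 1: two mirrored runs.}
Draw $h\sim\N(0,C)$. Run the algorithm once with parameter $v+h$ and once with parameter $v-h$, using independent contexts, noises and seeds. Draw a fresh context $X\sim D$. For each run, pick a uniform round $t$ and record the action that the algorithm would take if $X_t$ were replaced by $X$. Call these actions $a^+$ and $a^-$.

The triples $(h,X,a^+)$ and $(-h,X,a^-)$ have the same law. Let $\pi_1(\cdot\mid X)$ be the conditional law of $a^+$ given $X$. Let $B$ be the sum of $xx^\top$ over the $2T$ vectors played in the two runs. Then $B$ is independent of $X$, and $\E B=2T\Sigma_{\pi_1}$.

Jensen's inequality gives $\E\exp(\|h\|^2/(4\Tr\,C))\le\sqrt2$, so $\mathbb P(\|h\|>1/2)\le\sqrt2\,T^{-2}$. When $\|h\|\le1/2$, the parameter $v+h$ lies in the unit ball. Otherwise its norm is at most $2\|h\|$. By Cauchy--Schwarz and $\rho\le2T\eta$,
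\[
\E\Delta_{v+h}(X,a^+)\le\eta+2\rho\,\E\big[\|h\|\mathbf 1\{\|h\|>1/2\}\big]\le2\eta.
\]

In the rest of the proof, $\ell(\cdot)$ denotes the random function $\ell_v(X;\cdot)$. Define
\[
f(u)=(x_{a^+}-x_{a^-})^\top u-\Delta_v(X,a^+)-\Delta_v(X,a^-).
\]
This is one of the affine pieces in \eqref{eq:loss}, so $f\le\ell$. Moreover,
\begin{equation}\label{eq:slack}
\E[\ell(h)-f(h)]=\E\Delta_{v+h}(X,a^+)+\E\Delta_{v-h}(X,a^-)\le4\eta.
\end{equation}

\paragraph{Step 2: $\ell(h)$ fluctuates little.}
Let $\mu=\E_X\inf_{s\in\R}\E_h|\ell(h)-s|$. We show that
\begin{equation}\label{eq:mu}
\mu\le4\eta+4\gamma.
\end{equation}

Let $\mathcal H$ be generated by both transcripts, including the seeds, and by $X,a^+,a^-$. The likelihood of these data depends on $h$ only through the Gaussian reward densities. So, given $\mathcal H$, we have $h=\bar h+w$, where $\bar h$ is fixed and $w\sim\N(0,C')$ with $C'=(C^{-1}+B)^{-1}$. Since $\ell(\bar h)\ge f(\bar h)=\E[f(h)\mid\mathcal H]$, inequality \eqref{eq:slack} gives
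\begin{equation}\label{eq:learned}
\E\ell(h)-\E\ell(\bar h)\le4\eta.
\end{equation}

For a deterministic $C'\preceq C$, draw $w_0\sim\N(0,C')$ and $u_0\sim\N(0,C-C')$ independently of each other and of $X$. Put $h_0=w_0+u_0$, so that $\E[u_0\mid h_0]=(C-C')C^{-1}h_0$. Convexity and \eqref{eq:H} give
\[
\E[\ell(h_0)-\ell(w_0)]\le\E[\nabla\ell(h_0)^\top u_0]=\Tr\big(H(C-C')\big).
\]
Our random $C'$ is independent of $X$ and satisfies $C-C'\preceq CBC$. Averaging over it yields
\begin{equation}\label{eq:left}
\E\ell(h)-\E\ell(w)\le2\gamma.
\end{equation}

Because $\ell$ is even and convex, the average of $\ell(\bar h+w)$ and $\ell(\bar h-w)$ is at least $\ell(\bar h)$ and at least $\ell(w)$. The conditional law of $w$ is symmetric, so $\E\ell(h)\ge\E\max\{\ell(\bar h),\ell(w)\}$. Using $|s-s'|=2\max\{s,s'\}-s-s'$ with \eqref{eq:learned} and \eqref{eq:left}, we get
\[
\E|\ell(\bar h)-\ell(w)|\le4\eta+2\gamma.
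\]

By Lemma~\ref{lem:anderson}, on an enlarged probability space there is a variable $Z\ge\ell(w)$ whose law given $\mathcal H$ equals the law of $\ell(h)$ given $X$ alone. By \eqref{eq:left}, $\E|Z-\ell(w)|\le2\gamma$. Since $\ell(\bar h)$ is $\mathcal H$-measurable, $\mu\le\E|Z-\ell(\bar h)|$. The triangle inequality now proves \eqref{eq:mu}.

\paragraph{Step 3: small fluctuations force small slopes.}
Let $(a,b)$ be any pair of actions jointly distributed with $(X,h)$. Put $y=x_a-x_b$, and let $f_{ab}\le\ell$ be the corresponding affine piece in \eqref{eq:loss}. We claim that
\begin{equation}\label{eq:slope}
\E[y^\top h]\le50L\big(\mu+\E[\ell(h)-f_{ab}(h)]\big)+\eta.
\end{equation}

Put $\tau=2\sqrt L$, draw an independent $\tilde h\sim\N(0,C)$, and define
\[
h'=(1-\tau^{-2})h+\sqrt{2\tau^{-2}-\tau^{-4}}\,\tilde h.
\]
Given $X$, the vectors $h$ and $h'$ have the same law. Hence $\E(\ell(h')-\ell(h))_+=\frac12\E|\ell(h')-\ell(h)|\le\mu$. Since $y^\top(h'-h)\le\ell(h')-f_{ab}(h)$, it follows that
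\[
\E\big(y^\top(h'-h)\big)_+\le\mu+\E[\ell(h)-f_{ab}(h)].
\]
Let $g\sim\N(0,1)$. On the event $\{y^\top h\le\tau\|y\|_C\}$, averaging over $\tilde h$ alone gives
\[
\E_{\tilde h}\big(y^\top(h'-h)\big)_+\ge\frac{\|y\|_C}{\tau}\,\E(g-1)_+\ge\frac{0.08\,y^\top h}{\tau^2}=\frac{y^\top h}{50L}.
\]
So this event contributes at most the first term of \eqref{eq:slope}.

On the complementary event, we sum over the $K^2$ fixed pairs $(a',b')$. The contribution is at most
\[
\sum_{a',b'}\E\|x_{a'}-x_{b'}\|_C\,\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}
=\frac{e^{-2L}}2\sum_{a',b'}\E|(x_{a'}-x_{b'})^\top h|
\le\frac{K^2e^{-2L}}2\,\rho\,\E\|h\|\le\eta.
\]
This proves \eqref{eq:slope}.

\paragraph{Step 4: conclusion.}
First apply \eqref{eq:slope} to a pair attaining the maximum in $\ell(h)$. Then $y=\nabla\ell(h)$ almost surely, so \eqref{eq:H} gives
\[
\Tr(HC)\le50L\mu+\eta.
\]
Next apply it to $(a^+,a^-)$. Since $\ell\ge0$, inequality \eqref{eq:slack} gives $\E f(h)\ge-4\eta$. Therefore
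\[
2\Delta_v(\pi_1)=\E[(x_{a^+}-x_{a^-})^\top h]-\E f(h)\le50L(\mu+4\eta)+5\eta.
\]
With \eqref{eq:mu}, these two bounds give $\Delta_v(\pi_1)+\frac14\Tr(HC)\le253L\eta+150L\gamma$.\qed

\section{Proofs of Corollaries and Propositions}

\subsection{Proof of Corollaries~\ref{cor:char} and~\ref{cor:law}}\label{app:cor}

Let $\alpha=1/(2^M-1)$ and $1\le q\le T/2$. We construct a grid with at most $M$ batches, depending only on $(q,M,T)$, on which
\begin{equation}\label{eq:grid}
\sup_{\|\theta^\star\|\le1}\E R_T(\Alg,\theta^\star)\lesssim q^\alpha\big(\rho T/q+L^5Q\big).
\end{equation}

If $q<2$, use one batch. Otherwise let $M'\le M$ be the largest integer for which $r=q^{1/(2^{M'}-1)}\ge2$. Then $r\le8q^\alpha$ and $M'\lesssim\sqrt L$. Set
\[
t_m=\big\lceil T\,r^{2-2^{M'-m+1}}\big\rceil,\qquad m=1,\dots,M'.
\]
Before rounding, the first point is $Tr/q\ge4$ and consecutive ratios are at least $4$. So the grid meets the conditions of Theorem~\ref{thm:main}. It also satisfies $t_1\le2Tr/q$ and $t_m/\sqrt{t_{m-1}}\le2r\sqrt T$, which gives \eqref{eq:grid}.

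Recall that $1\le Q\le\chi(\G+\omega)$, and that $\G\lesssim L^{3/2}\MR_\infty$ by Statement 2 of the theorem. For Corollary~\ref{cor:char}, take $q=T/2$, so that $q^\alpha\le2$.

For Corollary~\ref{cor:law}, if $\rho T\ge4Q$, take $q=\rho T/(4Q)$ and use \eqref{eq:trivial}. Otherwise $\MR_M\le\MR_1\le(4Q)^{1-\alpha}\MR_1^\alpha$.\qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $b=4K^7$, $d=Kb$ and $T=Kb^2/16$. Split $\theta^\star$ into blocks $\theta_1,\dots,\theta_K\in\R^b$. To generate a context, draw $u$ uniformly from $\{\pm b^{-1/2}\}^b$, and let $x_a$ equal $u$ in block $a$ and zero elsewhere. For fixed vectors $w_1,\dots,w_K$, the sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:maxineq}
\E\max_a|u^\top w_a|\lesssim\sqrt{\frac{\log K}{b}}\,\max_a\|w_a\|.
\end{equation}
In particular, $\MR_1\le\rho T\lesssim T\sqrt{\log K/b}$.

\paragraph{Two batches do not help.}
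The actions in the first batch do not depend on $\theta^\star$. Some action $a$ is played there at most $T/K$ times in expectation. Draw $\theta_a$ uniformly from $\{\pm b^{-1/2}\}^b$, and set the other blocks to zero.

Flipping one sign of $\theta_a$ changes each mean reward of action $a$ by $2/b$. The two resulting laws of the first batch have Kullback--Leibler divergence at most $2T/(Kb^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the posterior mean of each sign has expected absolute value at most $1/4$. Hence the posterior mean $\bar\theta_a$ satisfies $\E\|\bar\theta_a\|^2\le1/4$.

In every round the learner's expected reward is therefore at most $\E(u^\top\bar\theta_a)_+\le1/(4\sqrt b)$, where $u$ is a fresh draw. By Khintchine's inequality, the best action earns $\E(u^\top\theta_a)_+\ge1/\sqrt{8b}$. Thus $\MR_2\ge T/(10\sqrt b)$.

\paragraph{Three batches do.}
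From $n$ pulls of action $a$ scheduled in advance, form the estimate $(b/n)\sum_tr_tu_t$. It is unbiased for $\theta_a$, and its covariance is at most $(2b/n)I$. Let $\epsilon=K^{-1/4}$.

In the first batch, form two independent estimates of each block, with $n=b^2/K^2$ pulls each. Their inner product has mean $\|\theta_a\|^2$ and variance at most $4b/n+4b^3/n^2\le2K^{-3}$. By Chebyshev's inequality, all $K$ inner products are within $\epsilon$ of their means with probability at least $1-2/K$. Keep the $\lceil1/\epsilon\rceil$ actions with the largest inner products. Some kept block has squared norm at most $\epsilon$. So, on this event, every discarded block has squared norm at most $3\epsilon$.

In the second batch, estimate each kept block afresh with $\lceil b^2/\epsilon^2\rceil$ pulls. The expected sum of squared errors is at most $4\epsilon$. In the third batch, play greedily, estimating the discarded blocks by zero.

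The first two batches last $O(TK^{-1/4})$ rounds, which is less than $T$ for large $K$. By \eqref{eq:maxineq},
\[
\MR_\infty\le\MR_3\lesssim T\sqrt{\frac{\log K}{b}}\,\Big(K^{-1/4}+\sqrt\epsilon+\frac1K\Big)\lesssim K^{-1/8}\,T\sqrt{\frac{\log K}{b}}.
\]
The last expression exceeds $1$. Combining the bounds on $\MR_1$, $\MR_2$ and $\MR_\infty$ proves the proposition.\qed

\end{document}
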